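# Soft Updates Conserve the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-learning replaces the minimum in Q-learning by a soft minimum whose inverse temperature β grows over time, in order to reduce the optimistic bias caused by noise. We ask how much of this noise-induced bias is removed, on average over domains with randomly generated costs. When $n$ samples per state-action pair are replayed to convergence, none is removed to leading order: it equals $b/n+o(1/n)$, with the same explicit $b$ for the hard minimum and for every schedule $\beta\to\infty$. For online G-learning with learning rate $\alpha_t$, we find its exact asymptotics under every power schedule. It is proportional to $\alpha_t$, with a constant that is independent of the schedule in acyclic domains and has a schedule-independent lower bound in all domains. Soft updates therefore cancel the bias by adding a deterministic offset. This determines the unbiased schedule, which is linear in $n$ with replay and proportional to $1/\alpha_t$ online. The online unbiased schedule doubles the mean absolute bias across domains and leaves the loss of the greedy policy unchanged.

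## 1 INTRODUCTION

A regularizer can remove a statistical bias in two ways. It can make an estimator less sensitive to noise, or it can shift the estimator by an amount that cancels the effect of the noise. The two look alike in a plot of the average error, but only the first reduces overfitting.

Q-learning [2] bootstraps from the smallest of several noisy cost estimates, and so suffers from an optimistic bias known as the winner's curse [3, 4]. Fox, Pakman and Tishby [1] proposed G-learning, which uses a soft minimum with inverse temperature β. They showed non-constructively that an oracle could choose β to make an update unbiased, and in practice they let β grow linearly. One of their experiments averages the bias over a *domain generator*, which fixes the transitions and draws the mean costs at random. They left the choice of schedule open.

In this paper we ask which of the two mechanisms is at work in generated domains. We split the bias into an *offset*, which the algorithm would have without noise, and a *curse*, which the noise adds. A soft minimum does lower the curse where two actions are tied. However, it also creates a curse where the action gap is too wide for a hard minimum to be misled. We show that the two effects balance.

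With replayed samples, the balance is exact to leading order for every transition kernel, and for every concave backup that tends to the minimum. With online updates it is exact in acyclic domains, and in general no power schedule changes the order of the curse. These results give the exponent and the coefficient of the unbiased schedule. They also show that the quality of the greedy policy follows the curse, and does not improve when the offset cancels it.

Section 2 defines the setting. Section 3 proves the conservation results, and Section 4 applies them to the scheduling of β. Section 5 discusses related work. Section 6 gives two examples, one of which holds at every sample size.

## 2 LEARNING IN GENERATED DOMAINS

### 2.1 NOTATION AND BACKGROUND

We consider a Markov Decision Process with finite sets $S$ and $A$, where $|A|\ge2$, a discount factor $0\le\gamma<1$ and a transition kernel $P$. For a pair $x=(s,a)$, $P_xV$ is the expectation of $V$ at the next state. An episode may end, in which case the next value is 0. We fix a start state $s_0$, and write $d^\pi(s)$ and $d^\pi(x)$ for the expected discounted numbers of visits from $s_0$ under π. The norm $\|\cdot\|$ is the supremum norm.

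A *generator* keeps $P$ fixed and draws the mean costs $c_x$ independently, from densities $f_x$ of bounded variation and bounded support. We write $f=\prod_xf_x$. The generator of [1] is uniform on $[1,3]$.

A sample at $x$ consists of a cost $c_x+\xi$, with $\xi\sim N(0,\sigma^2)$ and $\sigma>0$, and a next state $Y\sim P_x$. All these noises are independent. Expectations include the generator unless we condition on $c$. The optimal values are $V^*$ and $Q^*$, the optimal visit counts are $d^*$, and

$$v_x=\sigma^2+\gamma^2\operatorname{Var}_{P_x}(V^*).$$

For a prior policy ρ of full support, the soft minimum of a table $G$ is

$$M_\beta G(s)=-\frac1\beta\log\sum_a\rho(a|s)e^{-\beta G(s,a)},\qquad M_\infty G(s)=\min_aG(s,a).$$

It is concave, nondecreasing and nonexpansive in $G$, and its gradient is the soft-greedy policy. It decreases to $M_\infty G$ as β grows, with a uniform error $O(1/\beta)$.

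We consider two ways of using the samples. With **replay**, the agent stores $n$ samples per pair, with empirical means $\hat c,\hat P$, and runs G-learning on them to convergence. The result is the fixed point

$$G=\hat c+\gamma\hat PF,\qquad F=M_{\beta_n}G. \tag{1}$$

With **online** updates, each sweep $t$ uses one fresh sample per pair:

$$G_{t+1}(x)=(1-\alpha_t)G_t(x)+\alpha_t\big(c_x+\xi_{t,x}+\gamma F_t(Y_{t,x})\big),\qquad F_t=M_{\beta_t}G_t. \tag{2}$$

Here $G_1=0$ and $\alpha_t=t^{-\omega}$ with $1/2<\omega<1$. The schedule is $\beta_t=kt^\nu$ with $\nu>0$ and $0<k\le\infty$. The case $k=\infty$ is Q-learning.

### 2.2 OFFSET AND CURSE

Let $\bar G,\bar F$ be the output of the same algorithm, with the same schedule, when every sample is replaced by its expectation. The bias splits as

$$\mathrm E[F(s_0)-V^*(s_0)]=B-C,\qquad B=\mathrm E[\bar F(s_0)-V^*(s_0)],\qquad C=\mathrm E[\bar F(s_0)-F(s_0)].$$

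We call $B$ the offset and $C$ the curse, and index them by $n$ or $t$. The offset is determined by the information cost of the optimal policy:

$$B=\frac{I+o(1)}{\beta},\qquad I=\mathrm E\sum_{s,a}d^*(s,a)\log\frac1{\rho(a|s)}>0. \tag{3}$$

For online Q-learning it is $O(\alpha_t^2)$. Both facts are checked in Appendix A.5.

### 2.3 A SINGLE UPDATE

Suppose there are two actions $a,a'$, and let $z=G(s,a')-G(s,a)$. Up to a constant, the soft minimum is $G(s,a)+g_\beta(z)$, where

$$g_\beta(z)=-\frac1\beta\log\Big(1+\frac{\rho(a'|s)}{\rho(a|s)}e^{-\beta z}\Big),\qquad g_\infty(z)=\min(z,0).$$

If $z$ is observed with centered noise $X$, the curse is $g_\beta(z)-\mathrm Eg_\beta(z+X)$. At $z=0$, softness lowers it from $\mathrm E|X|/2$ to at most $\beta\,\mathrm EX^2/8$. Its integral does not change.

**Lemma 1.** *For every $0<\beta\le\infty$ and every centered $X$ of finite variance,*

$$\int_{\mathbb R}\big(g_\beta(z)-\mathrm Eg_\beta(z+X)\big)\,dz=\tfrac12\mathrm EX^2.$$

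*Proof.* The quantity $g_\infty(z)+X\mathbf 1\{z<0\}-g_\infty(z+X)$ equals $|z+X|$ for $z$ between $0$ and $-X$, and vanishes elsewhere. Its integral is $X^2/2$, and its middle term has mean 0. For finite β, $g_\beta$ is a mixture of translates of $g_\infty$, with mixing density $-g_\beta''$. ∎

In a full domain, the noise in one gap depends on the backups at the other states. It also depends on the earlier backups at the same state, and hence on the gap itself. The rest of the paper deals with this dependence.

### 2.4 THE TIE MEASURE

Fix a deterministic policy π, a state $s$, and pairs $x=(s,\pi(s))$ and $x'=(s,a')\ne x$. Let $N(y)$ be the discounted number of visits to $s$ from $y$ under π, and let

$$\chi=\gamma(P_{x'}-P_x)N.$$

Since $N(s)=1+\gamma P_xN$ and $N\le N(s)$, we have $1-\chi=N(s)-\gamma P_{x'}N>0$.

Let $\pi_\theta$ agree with π, except that it takes $a'$ in $s$ with probability θ. The performance difference identity, for a unit cost in $s$, gives $d^{\pi_\theta}(s)-d^\pi(s)=\theta\chi\,d^{\pi_\theta}(s)$. Thus

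$$d^{\pi_\theta}(s)=\frac{d^\pi(s)}{1-\theta\chi}. \tag{4}$$

The advantage $\Delta^\pi_{x'}=Q^\pi(x')-V^\pi(s)$ is linear in $c$. Its coefficients on $c_{x'}$ and $c_x$ are $1$ and $-(1-\chi)$, both nonzero. Hence the optimal policy is almost surely unique, even when one coordinate of $c$ is held fixed.

We call $c$ a *simple tie* if $\Delta^\pi_{x'}=0$ and every other action not taken by π has positive advantage. These points form an open subset of a hyperplane, parameterized by the coordinates $c_{-x'}$ other than $c_{x'}$. On it we define the *tie measure*

$$\mathcal T(dc)=f(c)\,d^\pi(s)\,dc_{-x'}.$$

On the hyperplane $dc_{-x}=(1-\chi)\,dc_{-x'}$, so by (4) the definition is symmetric in π and $\pi_1$. We sum over all unordered pairs $\{\pi,\pi_1\}$.

The measure $\mathcal T$ does not depend on the learning algorithm. It is nonzero, for example, if the generator is uniform on a box and the optimal action in $s_0$ is not almost surely constant.

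## 3 CONSERVATION OF THE CURSE

### 3.1 REPLAYED SAMPLES

For replay, the form of the soft minimum plays no role. We allow any backups $M^{(n)}$ in (1) such that $M^{(n)}G(s)$ is a concave function of $G(s,\cdot)$ and

$$\sup_G\|M^{(n)}G-M_\infty G\|\to0. \tag{5}$$

This includes every schedule $\beta_n\to\infty$, state-dependent schedules, and the regularized backups of [5] with vanishing weight. A concave function within bounded distance of the minimum has its supergradients in the probability simplex. Such backups are therefore nondecreasing and nonexpansive.

**Theorem 2.** *For every kernel, every generator and all concave backups satisfying (5),*

$$\lim_{n\to\infty}nC_n=b_{\rm rep}:=\frac12\sum_x\int\mathrm E\big[d^*(x)\,v_x\mid c_x=y\big]\,df_x(y).$$

*In particular, the limit is the same as for the hard minimum.*

Here $df_x$ is the derivative of the density, as a signed measure. For the generator of [1],

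$$b_{\rm rep}=\frac14\sum_x\Big(\mathrm E[d^*(x)v_x\mid c_x=1]-\mathrm E[d^*(x)v_x\mid c_x=3]\Big).$$

*Proof.* Replace the true cost and transition law by their empirical versions, one pair at a time. Consider the step that replaces $x$, and condition on everything except $c_x$ and the samples at $x$.

Freeze $G(x)$ at a value $q$, solve the fixed-point equations for the other entries, and call the resulting state values $F^q$. Each coordinate of $F^q$ is concave, nondecreasing and 1-Lipschitz in $q$, because fixed-point iteration preserves these properties. Put

$$\Phi(q)=F^q(s_0),\qquad\psi(q)=q-\gamma P_xF^q,\qquad\hat\psi(q)=q-(\hat c_x-c_x)-\gamma\hat P_xF^q.$$

Both ψ and $\hat\psi$ have slopes in $[1-\gamma,1]$. The function $\hat\psi$ is independent of $c_x$, and $\mathrm E\hat\psi(q)=\psi(q)$. Let $q_0$ and $q_1$ be the inverses of ψ and $\hat\psi$. The value of $G(x)$ is $q_0(c_x)$ before the replacement and $q_1(c_x)$ after it.

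The distribution function of $c_x$ is $z\mapsto\int(z-y)_+\,df_x(y)$. Therefore

$$
\begin{aligned}
\mathrm E\big[\Phi(q_0(c_x))-\Phi(q_1(c_x))\big]
&=\int\Phi'(q)\Big(\Pr[c_x\le\hat\psi(q)]-\Pr[c_x\le\psi(q)]\Big)dq\\
&=\iint\Phi'(q)\,\mathrm E\big[(\hat\psi(q)-y)_+-(\psi(q)-y)_+\big]\,df_x(y)\,dq.
\end{aligned}
$$

Subtract the centered term $(\hat\psi(q)-\psi(q))\mathbf 1\{\psi(q)>y\}$ inside the expectation. What remains is $|\hat\psi(q)-y|$ for $q$ between $q_0(y)$ and $q_1(y)$, and 0 elsewhere. The step thus contributes

$$\int\mathrm E\,T(y)\,df_x(y),\qquad T(y)=\left|\int_{q_0(y)}^{q_1(y)}\Phi'(q)\,|\hat\psi(q)-y|\,dq\right|. \tag{6}$$

Let $X=\hat\psi(q_0(y))-y$. Since $q_0(y)$ does not depend on the samples at $x$, $X$ is conditionally an average of $n$ independent centered variables. Hence $nX^2$ is bounded in $L^2$, also without the conditioning, uniformly in $n$ and in $y$ in the support of $f_x$. Moreover, $T(y)\le X^2/(1-\gamma)$. This justifies the exchange of integrals in (6).

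Now fix $y$ and costs $c_{-x}$ such that the domain with $c_x=y$ has a unique optimal policy. As $n\to\infty$, $q_0(y)$ and $q_1(y)$ tend to $Q^*(x)$ in probability. Also, $F^q$ tends in probability, locally uniformly in $q$, to its counterpart for the true domain and the hard minimum. That counterpart is affine near $q=Q^*(x)$. Its slope $\eta(s)$ is the discounted probability of reaching $x$ from $s$ under the optimal policy.

By concavity, the derivatives converge uniformly in a neighborhood of $Q^*(x)$:

$$\Phi'\to\eta(s_0),\qquad\hat\psi'\to1-\gamma P_x\eta.$$

Consequently

$$\frac{T(y)}{X^2}\to\frac{\eta(s_0)}{2(1-\gamma P_x\eta)}=\frac{d^*(x)}2$$

in probability. The conditional mean of $nX^2$ is $\sigma^2+\gamma^2\operatorname{Var}_{P_x}(F^{q_0(y)})$, which tends to $v_x$. Uniform integrability gives $n\,\mathrm ET(y)\to\frac12\mathrm E[d^*(x)v_x\mid c_x=y]$. Apply bounded convergence in (6), and sum over $x$. ∎

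### 3.2 ONLINE UPDATES

Online, the table fluctuates on the scale $\sqrt{\alpha_t}$, and the minimum is smoothed on the scale $1/\beta_t$. The schedule affects the leading term of the curse only through

$$\lambda=\lim_{t\to\infty}\beta_t\sqrt{\alpha_t}\in[0,\infty].$$

At a simple tie, let $\Pi_\theta$ be the matrix that averages a table over $\pi_\theta$. Write $\Pi=\Pi_0$ and

$$L_\theta=\mathrm{Id}-\gamma P\Pi_\theta,\qquad L=L_0,\qquad p=\gamma P\mathbf 1_s,\qquad w=\mathbf 1_{x'}-\mathbf 1_x.$$

Then $L_\theta=L-\theta pw^\top$ and $L^{-1}p=\gamma PN$, so that $w^\top L^{-1}p=\chi$. Define

$$\Sigma(\theta)=\sum_yv_y\int_0^\infty\big(w^\top e^{-\tau L_\theta}\mathbf 1_y\big)^2\,d\tau,$$

where $y$ ranges over pairs. This is the limiting variance of the gap, in units of $\alpha_t$, when TD-learning evaluates the fixed policy $\pi_\theta$.

We say that a tie has *no feedback* if $w^\top e^{-\tau L}p=0$ for all τ. Expanding the exponential shows that this holds at every tie of an acyclic domain, in which no state can be revisited. Finite-horizon problems are acyclic. It also holds when the transitions do not depend on the action.

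**Theorem 3.** *For every kernel, generator and power schedule,*

$$\lim_{t\to\infty}\frac{C_t}{\alpha_t}=b(\lambda):=\int J_\lambda\,d\mathcal T<\infty,$$

*with $J_\lambda$ given by (8) below. For every $\lambda\in[0,\infty]$:*

*(a) At a tie with no feedback, $J_\lambda=\Sigma(0)/2$. Thus in an acyclic domain every schedule has the same constant as Q-learning.*

*(b) At every tie, $J_\lambda\ge(v_x+v_{x'})/11$. Thus if $\mathcal T\ne0$, the constant is bounded away from 0 uniformly over schedules.*

For $\lambda>0$, the rescaled table near a tie is described by the diffusion

$$dU=\big(-LU+p\,g_\lambda(D)\big)d\tau+\operatorname{diag}(\sqrt v)\,dW,\qquad D=\delta+w^\top U. \tag{7}$$

Here $W$ is a standard Brownian motion, and $\delta\in\mathbb R$ is the rescaled displacement of the domain from the tie.

The drift is $-U$ plus a γ-contraction. Two solutions driven by the same $W$ therefore approach each other at rate $e^{-(1-\gamma)\tau}$, and there is a unique stationary solution. Let $D$ be the stationary gap, and let $\bar D$ be the equilibrium gap without noise. We define

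$$J_\lambda=\int_{\mathbb R}\big(g_\lambda(\bar D)-\mathrm Eg_\lambda(D)\big)\,d\delta\quad(\lambda>0),\qquad J_0=\frac12\int_0^1\Sigma(\theta)\,d\theta. \tag{8}$$

We rely on the following lemma, whose proof is in Appendix A.

**Lemma 4.** *With these definitions, $C_t/\alpha_t\to\int J_\lambda\,d\mathcal T<\infty$.*

*Proof of Theorem 3.* (a) Without feedback, variation of constants in (7) gives $\bar D=\delta$ and $D=\delta+X$, with $X\sim N(0,\Sigma(0))$. Lemma 1 gives the claim for $\lambda>0$. The same formula gives $w^\top e^{-\tau L_\theta}=w^\top e^{-\tau L}$, so Σ is constant, and the claim holds for $\lambda=0$.

(b) We show that feedback cannot undo the most recent noise, and then apply Lemma 1 after a change of variables.

Let Ψ be the propagator of $\dot U=-L_{\theta(\cdot)}U$ over a time interval of length τ, for any measurable $\theta(\cdot)\in[0,1]$. It is nonnegative, its row sums are at most 1, and its diagonal entries are at least $e^{-\tau}$. Hence

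$$w^\top\Psi\mathbf 1_{x'}\ge2e^{-\tau}-1,\qquad-w^\top\Psi\mathbf 1_x\ge2e^{-\tau}-1. \tag{9}$$

Put $\phi(\tau)=(2e^{-\tau}-1)_+$ and

$$\varsigma^2=(v_x+v_{x'})\int_0^\infty\phi^2=(v_x+v_{x'})\big(\log2-\tfrac12\big).$$

Since $\frac12(\log2-\frac12)>\frac1{11}$, it suffices to prove $J_\lambda\ge\varsigma^2/2$. By (9), $\Sigma(\theta)\ge\varsigma^2$, which settles $\lambda=0$.

Let $\lambda>0$ and $g=g_\lambda$. Take $D$ at time 0, and define the standard Gaussian variable

$$Z=\frac1\varsigma\int_{-\infty}^0\phi(-\tau)\big(\sqrt{v_{x'}}\,dW_{x'}-\sqrt{v_x}\,dW_x\big).$$

Hold fixed the part of $W$ that is independent of $Z$, and raise $Z$ by ε. This adds the forcing $\varepsilon\varsigma^{-1}\phi(-\tau)(v_{x'}\mathbf 1_{x'}-v_x\mathbf 1_x)$ to (7). The difference of the two solutions obeys a linear equation with this forcing and matrix $-L_{\theta(\tau)}$, where $\theta(\tau)\in[0,1]$ is a secant slope of $g$. By (9), $D$ rises by at least $\varepsilon\varsigma$.

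Thus $\zeta(Z)=\mathrm E[D\mid Z]-\mathrm ED-\varsigma Z$ is centered and nondecreasing. By concavity,

$$\mathrm Eg(D)\le\mathrm Eg(\mathrm ED+\varsigma Z)+\mathrm E\big[g'(\mathrm ED+\varsigma Z)\,\zeta(Z)\big].$$

The last term is at most 0, because $g'$ is nonincreasing. Writing $\tilde g(z)=\mathrm Eg(z+\varsigma Z)$, we obtain $\mathrm Eg(D)\le\tilde g(\mathrm ED)$.

Taking means in (7) gives $\mathrm ED=\delta+\chi\,\mathrm Eg(D)$, and likewise $\bar D=\delta+\chi g(\bar D)$. Because $\chi<1$, the functions $y-g(\delta+\chi y)$ and $y-\tilde g(\delta+\chi y)$ are increasing in $y$, with slopes bounded away from 0. Let $y_0(\delta)$ and $y_1(\delta)$ be their zeros. We have shown that $g(\bar D)=y_0(\delta)$ and $\mathrm Eg(D)\le y_1(\delta)$. Therefore

$$J_\lambda\ge\int(y_0-y_1)\,d\delta=\operatorname{area}\{(\delta,y):\tilde g(\delta+\chi y)<y\le g(\delta+\chi y)\}.$$

The shear $(\delta,y)\mapsto(\delta+\chi y,y)$ preserves area. The right-hand side is thus $\int(g-\tilde g)$, which equals $\varsigma^2/2$ by Lemma 1. ∎

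## 4 SCHEDULING β

### 4.1 ORACLE SCHEDULING

The oracle of [1] makes one update unbiased in one domain. Its counterpart for a generator is a schedule that makes the estimate unbiased on average. By (3) and Theorems 2 and 3, the bias is

$$\frac{I+o(1)}{\beta_n}-\frac{b_{\rm rep}+o(1)}n\quad\text{with replay},\qquad\frac{I+o(1)}{\beta_t}-\big(b(\lambda)+o(1)\big)\alpha_t\quad\text{online}. \tag{10}$$

**Corollary 5.** *(a) With replay, suppose $b_{\rm rep}>0$. For large $n$ some $\beta_n$ has zero bias, and every such sequence satisfies*

$$\beta_n\sim\frac I{b_{\rm rep}}\,n.$$

*(b) Online, suppose $\mathcal T\ne0$. Exactly one power schedule has bias $o(\alpha_t)$, namely*

$$\beta_t=\frac{I}{b(\infty)}\,\frac1{\alpha_t}.$$

*Proof.* With replay, the bias is continuous and nonincreasing in β. By (10), for any $0<\varepsilon<1$ and large $n$, it has opposite signs at $\beta=(1\pm\varepsilon)In/b_{\rm rep}$. Online, the first term of (10) dominates if $\nu<\omega$, and the second dominates if $\nu>\omega$. If $\nu=\omega$ then $\lambda=\infty$, and the terms cancel only for $k=I/b(\infty)$. ∎

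The linear schedule thus has the right exponent for replay. Online it is eventually too fast: with $\omega=0.8$, as in [1], it cancels a fraction of the bias of order $t^{-0.2}$. If the bias is measured with $\min_aG(s_0,a)$ in place of $F(s_0)$, as in [1], the only change in (10) is that $I$ omits the first step.

The condition $b_{\rm rep}>0$ can fail, since reusing transitions biases even the evaluation of a fixed policy [6]. For example, take one state in which the same action is always optimal, has positive cost, and ends the episode with probability $1/2$. For $\gamma>0$, $d^*v$ increases with that cost, so $b_{\rm rep}<0$. For large $n$, no β is then unbiased.

### 4.2 BIAS AND POLICY QUALITY

The offset is present in every domain, while the curse is concentrated on the few domains that are close to a tie. They cancel only in the average.

**Corollary 6.** *For online G-learning:*

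*(a) Under every power schedule,*

$$\mathrm E\,\big|\mathrm E[F_t(s_0)-V^*(s_0)\mid c]\big|=\frac{I+o(1)}{\beta_t}+\big(b(\lambda)+o(1)\big)\alpha_t.$$

*To leading order, no schedule improves on Q-learning by this measure, and the oracle schedule is worse by a factor of 2.*

*(b) Let $\hat\pi_t$ be greedy for $G_t$. There is a constant $\ell$, the same for all schedules with $\lambda=\infty$, such that*

$$\mathrm E\big[V^{\hat\pi_t}(s_0)-V^*(s_0)\big]=(\ell+o(1))\,\alpha_t.$$

*If no tie has feedback, then $\ell=b(\infty)$.*

The proof is in Appendix A.5. Part (b) covers Q-learning, the linear schedule and the oracle schedule. It makes precise the link between bias and performance studied in [1]. In an acyclic domain, the loss of the policy is asymptotically equal to the curse, whether or not the offset cancels the curse in the value estimate.

## 5 RELATED WORK

The bias of Q-learning was identified in [3], and Smith and Winkler [4] studied its one-step Bayesian form. Song, Parr and Carin [7] and Gan, Zhang and Tan [8] prove that soft backups reduce overestimation. They consider one backup of actions with equal true values, which is the point $z=0$ of Section 2.3. Our results show that this reduction does not survive averaging over domains.

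The closest work on the schedule is that of Fox [9], who gives an unbiased β for one update with two actions and Gaussian uncertainty. Liang et al. [10] approximate such a β using an ensemble. Hu, Abbeel and Fox [11] argue heuristically, partly from [9], that β should be linear in the visit count. Corollary 5 treats the whole learning process, with any number of actions and any kernel. It proves linear growth for replay, and shows that the online exponent is that of the learning rate.

For a fixed domain and a constant learning rate α, Zhang, Huo, Chen and Xie [12] obtain a steady-state scaling limit for Q-learning, with a bias of order $\sqrt\alpha$ at exact ties. This corresponds to $\delta=0$ and $\lambda=\infty$ in (7). Averaging over a generator requires the whole family of limits, and an error bound that is uniform in the gap. Zhang and Xie [13] find a bias of order α when the optimal policy is unique and the samples are Markovian. The bias of order $\alpha_t$ found here comes from near-ties, and is present with independent samples.

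It is known that a bounded density of small gaps makes the policy loss quadratic in the estimation error [14, 15]. In bandits, the optimal Bayesian simple regret has a constant that is an integral over ties [16]. Corollary 6(b) gives such a constant for online Q-learning and G-learning.

The proof of Theorem 2 uses Lindeberg's replacement method. Freezing one entry of the table is the absorbing-MDP device of Agarwal, Kakade and Yang [17], and Zurek and Chen [18] use the monotonicity of the resulting scalar equation. These works derive concentration bounds from it, whereas we integrate it against the cost density.

## 6 EXAMPLES

### 6.1 ONE STATE

Take one state that returns to itself, a uniform prior, and costs uniform on $[1,3]$. Let $H=1/(1-\gamma)$. The ties have no feedback, $\Sigma(0)=\sigma^2$, and $I=H\log|A|$. The total tie measure is

$$H\binom{|A|}2\frac1{2(|A|-1)}=\frac{H|A|}4.$$

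Hence $b(\lambda)=H|A|\sigma^2/8$ for every λ. Theorem 2 gives $b_{\rm rep}=H|A|\sigma^2/4$. The oracle schedules are

$$\beta_n\sim\frac{4\log|A|}{|A|\sigma^2}\,n,\qquad\beta_t=\frac{8\log|A|}{|A|\sigma^2}\,t^\omega.$$

The generated gridworld of [1] has nine actions, $\sigma=4$ and $\omega=0.8$. Its 250,000 updates would make about 434 sweeps of a full $8\times8$ grid. The online formula then gives $\beta\approx16$, and the schedule tuned in [1] ends at $12.5$. A single state is a crude model of that grid, so this is only a check of scale.

### 6.2 A GAUSSIAN GENERATOR

A Gaussian generator has unbounded support, but it allows a direct argument that holds at every sample size. Take any domain with deterministic transitions, draw $c_x\sim N(0,r_0^2)$ independently, and use replay. The empirical costs are then Gaussian with standard deviation $r_n=\sqrt{r_0^2+\sigma^2/n}$.

Let $\varphi_\beta(r)$ be the expected noiseless soft value of $s_0$ when the costs have standard deviation $r$. This function is concave, and $\varphi_\beta(0)=0$. It stays within bounded distance of $\varphi_\infty(r)=-\kappa r$, where $\kappa r_0>0$ is the expected gain of the optimal policy over the prior. The curse and the offset are

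$$C_n(\beta)=\varphi_\beta(r_0)-\varphi_\beta(r_n),\qquad B=\varphi_\beta(r_0)+\kappa r_0.$$

By concavity, the average slope of $\varphi_\beta$ on $[r_0,r_n]$ lies between $-\kappa$ and its average slope on $[0,r_0]$. Therefore

$$1-\frac B{\kappa r_0}\le\frac{C_n(\beta)}{C_n(\infty)}\le1.$$

Removing a given fraction of the curse requires an offset of at least that fraction of the entire gain from optimal control.

If β is not pessimistic, meaning that $B\le C_n(\beta)$, then substituting $C_n(\infty)=\kappa(r_n-r_0)$ gives

$$\frac{C_n(\beta)}{C_n(\infty)}\ge\frac{r_0}{r_n}=\Big(1+\frac{\sigma^2}{nr_0^2}\Big)^{-1/2}.$$

This bound does not depend on the size of the domain or on γ. Such a β can remove a substantial part of the curse only while the sampling noise is at least comparable to the spread of the mean costs. With the variances of [1], $r_0^2=1/3$ and $\sigma^2=16$, more than 94% of the curse remains at $n=434$.

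## 7 CONCLUSIONS

In generated domains, a soft update spreads the winner's curse over a wider range of action gaps. To leading order the total is unchanged with replay, and with online updates in acyclic domains. A zero average bias results from the information cost cancelling this total, which determines the oracle schedule.

Theorems 2 and 3 are asymptotic, and assume that all pairs are sampled equally and that the schedule does not depend on the data. They do not contradict the early-stage gains reported in [1]. For online updates with feedback we proved a uniform lower bound on $b(\lambda)$, and we do not claim that it is constant. We leave open whether $b(\lambda)/b(\infty)$ is bounded below by an absolute constant.

## A THE ONLINE LIMIT

In this appendix we prove Lemma 4, equation (3) and Corollary 6. Constants $K$ may depend on the kernel, the generator and the parameters of the algorithm. They do not depend on $t$, or on $c$ within a bounded set.

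Let $h_t=\sqrt{\alpha_t}$ if $\lambda>0$, and $h_t=1/\beta_t$ if $\lambda=0$. In both cases $\sqrt{\alpha_t}+1/\beta_t\le Kh_t$. Write

$$e_t=G_t-\bar G_t,\qquad C_t(c)=\mathrm E[\bar F_t(s_0)-F_t(s_0)\mid c].$$

Let $\Delta=\Delta(c)$ be the minimum over states of the gap between the two smallest entries of $Q^*(s,\cdot)$. In Sections A.1–A.3, expectations are conditional on $c$.

### A.1 MOMENTS

We use a form of Chung's lemma [19]. Suppose that $u_t>0$, that $t^mu_t$ is nondecreasing, and that

$$0\le y_{t+1}\le(1-(1-\gamma)\alpha_t)y_t+\alpha_tu_t.$$

Then $y_t\le K(1+y_1/u_1)u_t$, with $K$ depending only on $m,\gamma,\omega$. To see this, divide by $u_{t+1}$ and use $u_t/u_{t+1}\le(1+1/t)^m=1+o(\alpha_t)$.

Applying the lemma to $\|\bar G_t-Q^*\|$ gives

$$\|\bar G_t-Q^*\|\le K/\beta_t\quad(k<\infty),\qquad\|\bar G_t-Q^*\|\le K\alpha_t^2\quad(k=\infty). \tag{11}$$

By the lemma and Minkowski's inequality, $G_t$ is bounded in $L^4$. The martingale differences $z_t(x)=\xi_{t,x}+\gamma(F_t(Y_{t,x})-P_xF_t)$ are then bounded in $L^4$ as well.

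Define $Z_1=0$ and $Z_{t+1}=(1-\alpha_t)Z_t+\alpha_tz_t$. The squared weights in $Z_t$ sum to at most $K\alpha_t$, again by the lemma. Burkholder's inequality gives $\mathrm E\|Z_t\|^4\le K\alpha_t^2$. Since

$$\|e_{t+1}-Z_{t+1}\|\le(1-(1-\gamma)\alpha_t)\|e_t-Z_t\|+\alpha_t\|Z_t\|,$$

a last application yields

$$\mathrm E\|e_t\|^4\le K\alpha_t^2. \tag{12}$$

### A.2 LOCALIZATION

Let $\bar\Pi_t$ be the soft-greedy policy of $\bar G_t$, and put $R_t=\bar F_t+\bar\Pi_te_t-F_t$. By concavity and nonexpansiveness, $0\le R_t\le2\|e_t\|$. For finite $\beta_t$, Taylor's formula gives

$$R_t(s)=\beta_t\int_0^1(1-u)\operatorname{Var}_u\big(e_t(s,\cdot)\big)\,du, \tag{13}$$

where the variance is under the soft-greedy policy of $\bar G_t+ue_t$. Hence $\mathrm ER_t\le K\min(\sqrt{\alpha_t},\beta_t\alpha_t)\le K\alpha_t/h_t$.

Suppose now that $\Delta/h_t$ exceeds a large enough constant, so that $\|\bar G_t-Q^*\|\le\Delta/8$ by (11). If $\|e_t\|\le\Delta/8$, all the tables in (13) have gaps of at least $\Delta/2$. Then

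$$R_t\le K\beta_te^{-\beta_t\Delta/2}\|e_t\|^2\le\frac{K\|e_t\|^2}{\beta_t\Delta^2},$$

and $R_t=0$ if $\beta_t=\infty$. If instead $\|e_t\|>\Delta/8$, then $R_t\le128\|e_t\|^3/\Delta^2$. By (12), $\mathrm ER_t\le K\alpha_th_t/\Delta^2$. Together with the first bound, this gives $\mathrm ER_t\le K\alpha_th_t/(h_t+\Delta)^2$ for all Δ.

The vector $\mu_t=-\mathrm Ee_t$ satisfies $\mu_1=0$ and

$$\mu_{t+1}=(1-\alpha_t)\mu_t+\alpha_t\gamma P(\bar\Pi_t\mu_t+\mathrm ER_t),\qquad C_t(c)=(\bar\Pi_t\mu_t+\mathrm ER_t)(s_0). \tag{14}$$

Chung's lemma applies with an exponent that does not depend on Δ, and gives

$$0\le C_t(c)\le\frac{K\alpha_th_t}{(h_t+\Delta)^2}. \tag{15}$$

### A.3 THE LIMIT NEAR A TIE

A *window* is the shortest range of indices $i$ ending at $t$ over which $\sum\alpha_i\ge T$, for a fixed $T$. Since $\omega<1$, the ratios $\alpha_i/\alpha_t$ and $h_i/h_t$ tend to 1 uniformly on a window, as does $\beta_i/\beta_t$ for finite $k$.

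We use the following argument repeatedly. Suppose that on every window

$$U_{i+1}=U_i+\alpha_i\big(\Gamma_{i,t}(U_i)-U_i\big)+\alpha_iz_i/\sqrt{\alpha_t}.$$

Suppose also that $U_i$ is bounded in $L^4$, that the γ-contractions $\Gamma_{i,t}$ converge locally uniformly to Γ, and that the conditional covariance of $z_i$ tends to $\operatorname{diag}(v)$ in $L^1$. Then $U_t$ converges in law, with its first two moments, to the stationary law of

$$dU=(\Gamma(U)-U)\,d\tau+\operatorname{diag}(\sqrt v)\,dW.$$

Indeed, in the clock $\tau=\sum\alpha_i$, the conditional covariances of the noise terms sum to $\tau\operatorname{diag}(v)+o(1)$, and their fourth moments sum to $o(1)$. Under these conditions the martingale functional central limit theorem [20, Theorem 7.1.4] gives convergence of their partial sums to $\operatorname{diag}(\sqrt v)W$. By Gronwall's inequality, the recursion started from 0 at the beginning of the window converges to the diffusion started from 0. Restoring the true initial value changes the endpoint by at most $Ke^{-(1-\gamma)T}$ in $L^4$, and we let $T\to\infty$. Without the noise term, the same argument gives convergence to the fixed point of Γ.

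Fix a simple tie $c^0$, and domains $c^{(t)}\to c^0$ such that $\Delta^\pi_{x'}(c^{(t)})/h_t$ converges. For each $t$, run the algorithm in the domain $c^{(t)}$ up to time $t$. Let $\iota(y)=-\log\rho(\pi(y)|y)$, and define

$$G^\pi_t=Q^\pi+L^{-1}\gamma P\iota/\beta_t,\qquad\delta=\lim w^\top G^\pi_t/h_t.$$

The number δ differs from $\lim\Delta^\pi_{x'}/h_t$ by a constant, which is 0 when $\lambda=\infty$. The only advantage of π that can be negative is $O(h_t)$, so $\|G^\pi_t-Q^*\|\le Kh_t$.

Near $Q^*(c^0)$, every action other than $x'$ and those of π has soft-greedy weight exponentially small in β. Hence, on windows and locally uniformly in $U$,

$$\frac{M_{\beta_i}(G^\pi_t+h_tU)-\Pi G^\pi_t-\iota/\beta_t}{h_t}\to\Pi U+\mathbf 1_s\,g(\delta+w^\top U), \tag{16}$$

where $g=g_\lambda$ if $\lambda>0$, and $g=g_1$ if $\lambda=0$. By (11) and (12), the conditional covariance of $z_i$ tends to $\operatorname{diag}(v)$, evaluated at $c^0$.

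**The case $\lambda>0$.** Apply the window argument to $(G_i-G^\pi_t)/h_t$ and to $(\bar G_i-G^\pi_t)/h_t$. By (16), their limits are the stationary solution $U$ of (7) and its noiseless equilibrium $\bar U$.

Put $j(\delta)=g(\bar D)-\mathrm Eg(D)$. Taking means in (7) gives $\bar U-\mathrm EU=L^{-1}p\,j(\delta)$. Since $\Pi L^{-1}p+\mathbf 1_s=N$, equation (16) yields

$$\frac{h_t}{\alpha_t}C_t(c^{(t)})\to d^\pi(s)\,j(\delta). \tag{17}$$

The integral of this limit over δ is $d^\pi(s)J_\lambda$.

**The case $\lambda=0$.** The noiseless window argument gives $\beta_tw^\top\bar G_i\to\bar D$, where $\bar D=\delta+\chi g_1(\bar D)$. It applies with any index of a window as the endpoint, so the convergence is uniform on windows. Thus $\bar\Pi_i\to\Pi_\theta$, with $\theta=g_1'(\bar D)$.

Next apply the argument to $e_i/\sqrt{\alpha_t}$. Since $\beta_t\sqrt{\alpha_t}\to0$, equation (13) shows that the limiting drift is $-L_\theta U$. The limit is a centered Gaussian with $\mathrm E(w^\top U)^2=\Sigma(\theta)$.

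Because $\beta_i\|e_i\|\to0$ in probability, all the policies in (13) tend to $\pi_\theta$. With (12), this gives

$$\frac{\mathrm ER_i}{\beta_t\alpha_t}\to\tfrac12\theta(1-\theta)\Sigma(\theta)\,\mathbf 1_s.$$

Finally, apply the noiseless argument to $\mu_i/(\beta_t\alpha_t)$ in (14), which is bounded by Section A.2. We obtain

$$\frac{h_t}{\alpha_t}C_t(c^{(t)})\to\tfrac12d^{\pi_\theta}(s)\,\theta(1-\theta)\Sigma(\theta). \tag{18}$$

Here $d\delta=(1-\chi\theta)\,d\bar D$ and $d\theta=-\theta(1-\theta)\,d\bar D$. By (4), the integral of (18) over δ is $d^\pi(s)J_0$.

### A.4 INTEGRATION OVER THE GENERATOR

Almost every $c$ has a unique optimal policy π and a unique pair $x'$ of smallest positive advantage. It can be written as $c=c^0+u\mathbf 1_{x'}$, where $c^0$ is a simple tie and $u=\Delta(c)$.

The other advantages of π do not depend on $u$. Thus $u$ ranges from 0 to the smallest of them, and $dc=dc_{-x'}\,du$. In particular, Δ has a bounded density.

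Substitute $u=h_tz$ in $C_t=\int f(c)C_t(c)\,dc$. By (15), the integrand of $C_t/\alpha_t$ is at most

$$K(1+z)^{-2}\prod_{y\ne x'}f_y(c_y),$$

which is integrable. Each $f_y$ has countably many discontinuities, and no coordinate is constant on a tie hyperplane. Hence $f$ is continuous at almost every simple tie, and dominated convergence applies with the limits (17) or (18).

Each tie is approached from two sides. On the side of π we have $\Delta^\pi_{x'}/h_t=z$. On the side of $\pi_1$ we have $\Delta^\pi_{x'}/h_t=-(1-\chi)z$ and $dc_{-x}=(1-\chi)\,dc_{-x'}$. The two sides therefore combine into one integral over $\delta\in\mathbb R$, against $f(c^0)\,dc_{-x'}$. The constant shift in δ does not affect it. The result is $\int J_\lambda\,d\mathcal T$, which proves Lemma 4. ∎

### A.5 THE OFFSET AND THE POLICY

*Proof of (3).* Fix $c$ with a unique optimal policy π. Near $Q^*$ we have $M_\beta G=\Pi G+\iota/\beta$, up to an error exponentially small in β. Hence $\beta(\bar G-Q^*)\to L^{-1}\gamma P\iota$. With replay this follows from the fixed-point equation, and online it follows from the noiseless window argument. Therefore

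$$\beta\big(\bar F(s_0)-V^*(s_0)\big)\to\sum_sd^\pi(s)\,\iota(s).$$

The left side is bounded uniformly in $c$, by contraction for replay and by (11) online. Dominated convergence gives (3). The statement for Q-learning follows from (11). ∎

*Proof of Corollary 6(a).* Let $B_t(c)=\bar F_t(s_0)-V^*(s_0)$. The preceding proof also gives $\mathrm E|B_t(c)|=(I+o(1))/\beta_t+O(\alpha_t^2)$. The upper bound follows from the triangle inequality.

For the lower bound, let $\mathcal N=\{\Delta\le\sqrt{h_t}\}$. Then

$$\mathrm E|B_t(c)-C_t(c)|\ge B_t+C_t-2\,\mathrm E[B_t(c);\mathcal N]-2\,\mathrm E[C_t(c);\mathcal N^c].$$

Since $\Pr[\mathcal N]\to0$, the third term is $o(1/\beta_t)+O(\alpha_t^2)$. By (15) and the bounded density of Δ, the fourth is $O(\alpha_t\sqrt{h_t})$. ∎

*Proof of Corollary 6(b).* Here $h_t=\sqrt{\alpha_t}$. Let $\epsilon_t=\|G_t-Q^*\|$. The greedy policy only takes actions whose advantage is at most $2\epsilon_t$, so its loss is at most $2\epsilon_t\mathbf 1\{2\epsilon_t\ge\Delta\}/(1-\gamma)$. By (11) and (12), its expected loss given $c$ obeys the bound (15). The integration in Section A.4 therefore applies to the loss.

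Near a simple tie, except with probability $O(\alpha_t^2)$, the greedy policy is π or $\pi_1$ according to the sign of $w^\top G_t$. By (4), choosing the worse of the two costs $d^\pi(s)|\Delta^\pi_{x'}|/(1-\chi)$.

By Section A.3, $w^\top G_t/h_t$ converges in law to the stationary gap $D$ of (7) with $\lambda=\infty$. This law has no atoms, because $D$ is strictly increasing in the variable $Z$ from the proof of Theorem 3. Hence

$$\ell=\int\frac1{1-\chi}\int_{\mathbb R}|\delta|\,\Pr[\delta D<0]\,d\delta\;d\mathcal T,$$

which does not depend on the schedule. Without feedback, $\chi=0$ and $D\sim N(\delta,\Sigma(0))$. The inner integral is then $\Sigma(0)/2=J_\infty$. ∎
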